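# THE ESTIMATORS OF A BROWNIAN DRIFT WHICH ARE ADMISSIBLE AFTER EVERY STOPPING RULE

Claude

*Autonomous unpublished manuscript*

## I. MOTIVATION

A posterior mean is computed in the same way whatever rule ended the sampling, but its admissibility depends on that rule. This paper identifies the estimators of the drift of a Brownian motion which are admissible, under squared error loss, after every stopping rule. They are exactly the posterior means of proper priors with finite variance. Here the process is observed continuously, and the rules may be randomized and may stop arbitrarily early.

If rules which give infinite risk are disregarded, every improper prior still fails. For spherically symmetric unimodal proper priors with a finite moment of some positive order, an integral test then gives the exact answer.

### 1. AN EXAMPLE OF BROWN.

Let $Z_t=\theta t+B_t$, where $B$ is standard Brownian motion in $\mathbb R^k$. When $k=1$ and $T$ is constant, $Z_T/T$ is admissible for $\theta$ (Blyth (1951)). Brown (1988, Section 10) found that it is inadmissible when $T$ is the stopping time of a sequential probability ratio test.

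He was led to this by a differential inequality. For a fixed sample size and a spherically symmetric density $g(|\theta|)$, that inequality has no nontrivial solution precisely when

$$\int_1^\infty \frac{dr}{r^{k-1}g(r)}=\infty. \tag{1.1}$$

In the sequential example the coefficient of the associated elliptic operator is $T^{-2}$. If the sample size is near $T(r)$ when $|\theta|=r$, this suggests replacing (1.1) by

$$\int^\infty \frac{T(r)^2\,dr}{r^{k-1}g(r)}=\infty. \tag{1.2}$$

In Brown's example $k=1$, $g=1$ and $T(r)$ is of order $1/r$, so the integral converges.

One may now fix the estimator and vary the rule. Which estimators cannot be made inadmissible by any choice of stopping rule? The question concerns anyone who accepts both admissibility and the stopping rule principle, according to which the estimate should depend only on the data observed (Berger and Wolpert (1988)).

### 2. EARLIER WORK.

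For a fixed sample size, admissible estimators are generalized Bayes (Sacks (1963), Brown (1971)). Many improper priors give admissible estimators, and Brown (1971) characterizes them when the risk is bounded. Brown (1990) shows, in regression, that an estimator can be admissible given each value of an ancillary statistic and yet be inadmissible unconditionally.

Work on Bayesian procedures under optional stopping has used other criteria. Kadane, Schervish and Seidenfeld (1996) study sampling to a foregone conclusion, and de Heide and Grünwald (2021) study calibration. Kirichenko and Grünwald (2020) find minimax rates when the stopping rule is unknown. I know of no earlier treatment of admissibility simultaneously over all stopping rules. The closest result is the example in Section 1, which concerns one prior and one type of rule.

### 3. PLAN OF THE PAPER.

Part II states the results and gives examples. Theorem 1 is the characterization. Theorems 2 and 3 supply the rules which defeat improper priors and priors of infinite variance. Theorem 4 treats rules with finite risk, and Theorem 5 treats rules with a minimum sample size. Part III contains the proofs, none of which uses the heuristic (1.2).

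## II. MAIN RESULTS AND EXAMPLES

### 4. DESCRIPTION OF THE PROBLEM.

Let $(\mathcal F_t)$ be the right continuous filtration generated by $Z$ and by auxiliary random variables. These are available at time zero, are independent of $Z$, and have a law free of $\theta$. A *stopping rule* is a stopping time $T$ with $P_\theta(0<T<\infty)=1$ for all $\theta$. On $\mathcal F_T$ the measures $P_\theta$ are equivalent, with

$$\frac{dP_\theta}{dP_0}=\ell_T(\theta),\qquad \ell_t(\theta)=\exp(\theta\cdot Z_t-t|\theta|^2/2).$$

An estimator after $T$ is an $\mathcal F_T$-measurable vector $d$. Its risk is $R(\theta,d)=E_\theta|d-\theta|^2\le\infty$. The risk is called *finite* if it is finite for every $\theta$.

A *method* is a process $\delta=(\delta_t)_{t>0}$ which is progressively measurable with respect to $Z$ alone. It may use the whole observed path, but makes no reference to a stopping rule. It is *admissible after $T$* if $\delta_T$ is admissible among all estimators after $T$.

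A *prior* is a nonzero measure $G$ for which

$$L^G(t,z)=\int e^{\theta\cdot z-t|\theta|^2/2}\,G(d\theta)$$

is finite for all $t>0$ and all $z$. It is *improper* if $G(\mathbb R^k)=\infty$. Its posterior mean is $\delta^G(t,z)=\nabla_z\log L^G(t,z)$. Write $L_t^G$ and $\delta_t^G$ for the values at $(t,Z_t)$, and put $W_t=Z_t/t$.

### 5. MAIN RESULTS.

All results hold for every $k\ge1$.

**Theorem 1.** *A method $\delta$ is admissible after every stopping rule if and only if there is a probability measure $G$ with*

$$\int|\theta|^2\,G(d\theta)<\infty \tag{5.1}$$

*such that $\delta_T=\delta_T^G$ almost surely for every stopping rule $T$.*

The sufficiency is elementary. For the necessity one first shows that a single prior serves for all sample sizes. The next two theorems then exclude every prior not allowed by Theorem 1. Define

$$\kappa(y)=(1+e^y)^{-1/2},\qquad \Phi(y)=\int_y^\infty\kappa(x)\,dx.$$

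**Theorem 2.** *Let $G$ be any improper prior and let $0<\alpha\le1$. Put $Y_t=\log L^G_t$ and, with $U$ an auxiliary uniform variable on $(0,1)$,*

$$T=\inf\Big\{t:\ \alpha\int_0^t\kappa(Y_s)\,ds\ge U\Big\}\wedge1. \tag{5.2}$$

*Then $P_\theta(T<1)\le\alpha$, and $\delta_T^G$ has finite risk. Let $d=\frac12\delta^G_T$ when $T<1$ and $d=\delta_T^G$ when $T=1$. Then for every $\theta$*

$$R(\theta,d)\le R(\theta,\delta_T^G)-\alpha E_\theta\Phi(Y_1)<R(\theta,\delta_T^G).$$

Thus the same improvement works for every improper prior: halve the estimate if sampling stops early.

When $G$ is a probability, $L^G_t$ is the Bayes factor against $\theta=0$. The next rule is a truncation of the mixture test of Robbins and Siegmund (1970).

**Theorem 3.** *Let $G$ be any probability measure for which (5.1) fails. Let $A>1$ and*

$$T=\inf\{t>0:\ L_t^G\ge A\}\wedge1. \tag{5.3}$$

*Then $R(\theta,\delta_T^G)=\infty$ for every $\theta$.*

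One might ask only for admissibility after those rules which leave the risk finite. The prior must then still be proper.

**Corollary 1.** *Suppose a method $\delta$ has finite risk at each fixed sample size, and is admissible after every rule for which its risk is finite. Then there is a probability measure $G$ such that $\delta_t=\delta_t^G$ almost surely for each $t>0$.*

Under this weaker demand some priors of infinite variance survive. In the integral tests, $1/0=\infty$.

**Theorem 4.** *Let $G$ be a probability measure with density $g(|\theta|)$, where $g$ is nonincreasing. Consider the condition*

$$\int_2^\infty\frac{(\log r)^2}{r^{k+3}g(r)}\,dr=\infty. \tag{5.4}$$

*(a) If (5.4) fails, there is a rule $T\le1$ after which $\delta^G$ has finite risk and is inadmissible.*

*(b) If (5.4) holds and $\int|\theta|^aG(d\theta)<\infty$ for some $a>0$, then $\delta^G$ is admissible after every rule for which $R(0,\delta^G_T)<\infty$.*

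The last theorem shows that the possibility of early stopping is essential.

**Theorem 5.** *Let $G$ be a prior, proper or not, with density $g(|\theta|)$, where $g$ is nonincreasing. Fix $t_0>0$. Then $\delta^G$ is admissible after every rule $T\ge t_0$ if and only if (1.1) holds.*

### 6. DISCUSSION.

Condition (5.4) is (1.2) with $T(r)=r^{-2}\log r$. This is the order of the time needed for the likelihood of a drift of size $r$ to overcome a polynomially small prior probability. Apart from the logarithm, (5.4) is the fixed sample size test with the exponent raised by four.

Theorem 2 also comes from a differential inequality. Suppose that on early stopping the estimate is multiplied by $1-\psi(Y_T)/\kappa(Y_T)$. The calculation of Section 9 then leads to

$$-\psi'-\psi+\psi^2/\kappa\le0,$$

which is solved by $\psi=\kappa/2$. This has the form studied by Brown (1988), but its variable is $Y$. It is therefore one dimensional for every $k$ and every prior. Impropriety is what removes the boundary term at $t=0$.

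The moment condition in Theorem 4(b) is not needed in part (a), and I have not determined whether it can be dropped. For proper priors of infinite variance outside the class in Theorem 4, the finite risk question is not settled here.

### 7. EXAMPLES.

**Example 1.** For Lebesgue measure, $\delta_t^G=Z_t/t$ and $L^G_t=(2\pi/t)^{k/2}\exp(|Z_t|^2/2t)$. Theorem 2 gives an explicit improvement on the sample mean, even when $k=1$. The rule differs from a fixed sample size with probability at most $\alpha$.

**Example 2.** Let $G$ be the $k$-variate Student prior with $\nu$ degrees of freedom, so that $g(r)\asymp r^{-k-\nu}$.

- If $\nu>2$, the posterior mean is admissible after every rule.
- If $\nu=2$, it is admissible whenever its risk is finite, but (5.3) makes the risk infinite.
- If $\nu<2$, it is inadmissible after some bounded rule for which its risk is finite.

In particular, a Cauchy posterior mean has infinite mean squared error after the test (5.3) based on the same prior. By Theorem 5, each of these estimators is admissible after every rule with a positive minimum sample size.

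**Example 3.** Let $G$ be a probability with $g$ nonincreasing and $g(r)\asymp r^{-k-2}(\log r)^\beta$ at infinity. Admissibility after all rules holds exactly when $\beta<-1$. Admissibility after all rules with finite risk holds exactly when $\beta\le3$.

## III. PROOFS

### 8. PRELIMINARIES.

The letters $c$ and $C$ denote positive constants which may change from line to line. Time inversion and the exponential maximal inequality, applied to each coordinate, give

$$P\Big(\sup_{t\le s}|B_t|\ge sx\Big)=P\Big(\sup_{t\ge s}|B_t|/t\ge x\Big)\le 2k\,e^{-sx^2/(2k)}. \tag{8.1}$$

Fix a rule $T$. If $F$ is a finite measure with a finite second moment, the Bayes risk of $\delta^F_T$ is finite, and

$$\int R(\theta,d)\,dF=\int R(\theta,\delta_T^F)\,dF+J(F,d),\qquad J(F,d)=E_0\big[L_T^F|d-\delta_T^F|^2\big]. \tag{8.2}$$

The next two lemmas are forms of the conditions of Stein (1955) and Blyth (1951). Compare Theorem 6 of Brown (1988).

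**Lemma 1.** *If $d$ is admissible and $R(\theta_0,d)<\infty$, there are finitely supported measures $F_n$ with $F_n\{\theta_0\}=1$ and $J(F_n,d)\to0$.*

PROOF. Fix $\varepsilon>0$. For each $\theta$ with $R(\theta,d)<\infty$ put

$$\Delta_\theta(d')=R(\theta,d')-R(\theta,d)+\varepsilon1\{\theta=\theta_0\}.$$

These functions are convex and, by Fatou's lemma, lower semicontinuous on $L_2(P_{\theta_0})$. The sublevel sets of $\Delta_{\theta_0}$ are weakly compact. By admissibility no $d'$ makes all the $\Delta_\theta$ nonpositive. Hence there are $\theta_0,\dots,\theta_m$ and $\beta>0$ with $\max_i\Delta_{\theta_i}\ge\beta$ everywhere.

Separation in $\mathbb R^{m+1}$ gives a probability vector $\pi$ such that $\sum\pi_i\Delta_{\theta_i}(d')\ge\beta$ whenever all these risks are finite. The choice $d'=d$ shows that $\pi_0>0$. Let $F$ have masses $\pi_i/\pi_0$. The choice $d'=\delta_T^F$ gives $J(F,d)<\varepsilon$. $\square$

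**Lemma 2.** *Suppose $G\{|\theta|\le1\}>0$. Let $0\le f_n\le1$ have compact support and equal one on the unit ball. If $J(f_nG,d)\to0$, then $d$ is admissible.*

PROOF. Suppose $d'$ is as good as $d$. Apply (8.2) to $d$ and to $(d+d')/2$. The parallelogram identity yields

$$4J(f_nG,d)\ge\int_{|\theta|\le1}E_\theta|d-d'|^2\,dG.$$

Hence $d'=d$ almost surely. $\square$

One fact about spherically symmetric priors will be used twice. Given $Z_t=z\ne0$ and $|\theta|=r$, the posterior mean is

$$r\,m(r|z|)\,z/|z|. \tag{8.3}$$

Here $m(x)$ is the mean of $\omega_1$ under the density proportional to $e^{x\omega_1}$ on the unit sphere. Since $m(0)=0$ and $m'$ is a variance, $r\,m(r|z|)$ is nonnegative and increases with $r$.

### 9. PROOF OF THEOREM 2.

Omit the superscript $G$. Choose $b$ with $G\{|\theta|\le b\}>0$. For $\varepsilon\le t\le1$,

$$\log G\{|\theta|\le b\}-b|z|-b^2/2\le\log L(t,z)\le|z|^2/\varepsilon+\log L(\varepsilon/2,0). \tag{9.1}$$

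Since $\log L(t,\cdot)$ is convex, it follows that $|\delta(t,z)|\le C_\varepsilon(1+|z|)$ on this range of $t$.

As $t\downarrow0$, $\ell_t(\eta)\to1$ for each $\eta$. Fatou's lemma and impropriety give $Y_t\to\infty$, so $\Phi(Y_t)\to0$. Also $\Phi(y)\le2+\max(-y,0)$. The lower bound in (9.1) therefore supplies an integrable majorant for $\Phi(Y_t)$, $0<t\le 1$, and $E_\theta\Phi(Y_t)\to0$.

Because $\partial_tL+\frac12\Delta L=0$,

$$dY_t=\delta_t\cdot dB_t+\big(\delta_t\cdot\theta-\tfrac12|\delta_t|^2\big)dt.$$

Apply Itô's formula to $\Phi(Y)$ on $[\varepsilon,1]$, where the stochastic integral is square integrable. With $\kappa$ and $\kappa'$ evaluated at $Y_t$,

$$E_\theta\Phi(Y_1)-E_\theta\Phi(Y_\varepsilon)=E_\theta\int_\varepsilon^1\Big[\tfrac12(\kappa-\kappa')|\delta_t|^2-\kappa\,\delta_t\cdot\theta\Big]dt. \tag{9.2}$$

(For constant $\kappa$ this is the known relation between integrated quadratic risk and Kullback–Leibler risk; see George, Liang and Xu (2006).)

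Now $0<\kappa\le1$ and $-\kappa/2\le\kappa'\le0$. The integrand in (9.2) is thus at least $\frac14\kappa|\delta_t|^2-|\theta|^2$. Letting $\varepsilon\downarrow0$ gives

$$E_\theta\int_0^1\kappa|\delta_t|^2dt\le4E_\theta\Phi(Y_1)+4|\theta|^2<\infty.$$

We may therefore pass to the limit in (9.2) itself.

Given the path of $Z$, the time (5.2) has density $\alpha\kappa(Y_t)$ on $(0,1)$, and its remaining mass is at $1$. Hence $P_\theta(T<1)\le\alpha$ and the risk of $\delta_T$ is finite. Finally, by (9.2),

$$
\begin{aligned}
R(\theta,d)-R(\theta,\delta_T)&=\alpha E_\theta\int_0^1\kappa\big(\delta_t\cdot\theta-\tfrac34|\delta_t|^2\big)dt\\
&=-\alpha E_\theta\Phi(Y_1)-\frac\alpha4E_\theta\int_0^1(\kappa+2\kappa')|\delta_t|^2dt .
\end{aligned}
$$

The last integrand is nonnegative. $\square$

### 10. PROOF OF THEOREM 3.

Again omit the superscript. Under $P_0$, $L_t$ is a mean one martingale, continuous for $t>0$. Reverse martingale convergence and Blumenthal's law give $L_{0+}=1$. Thus (5.3) is a stopping rule and $L_T\le A$.

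Suppose the risk is finite at some $\theta_0$. On $\{|Z_T|\le1\}$, $\ell_T(\theta_0)$ is bounded away from zero. Consequently

$$\int E_\theta\big[|\delta_T|^2;\,|Z_T|\le1\big]\,G(d\theta)\le A\,E_0\big[|\delta_T|^2;\,|Z_T|\le1\big]<\infty. \tag{10.1}$$

We deduce (5.1) from this.

Write $r=|\theta|$. Call $\theta$ *good* if $G\{\eta:|\eta-\theta|<r/4\}\ge r^{-3}$. The shell $2^j\le r<2^{j+1}$ is covered by a bounded number of sets of diameter less than $2^j/4$. Any of these sets which contains a point of the shell that is not good has mass less than $8^{-j}$. The points which are not good therefore contribute a finite amount to $\int r^2dG$.

Let $\theta$ be good and $r$ large, and put $s=16r^{-2}\log r$. By (8.1), with $P_\theta$-probability at least $1/2$,

$$\sup_{t\le s}|B_t|\le sr/16. \tag{10.2}$$

On this event, if $|\eta-\theta|<r/4$,

$$\log\ell_s(\eta)=\tfrac s2\big(r^2-|\eta-\theta|^2\big)+\eta\cdot B_s\ge\tfrac14sr^2=4\log r.$$

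Thus $L_s\ge r>A$, and so

$$T\le s<1,\qquad L_T=A,\qquad|Z_T|\le32\,r^{-1}\log r\le1. \tag{10.3}$$

Let $\Pi$ be the posterior at time $T$, and let $H\ge0$ be its relative entropy with respect to $G$. Then

$$Z_T\cdot\delta_T\ge\int\log\ell_T\,d\Pi=\log A+H.$$

On the event (10.2), therefore,

$$|\delta_T|\ge\frac{(\log A+H)\,r}{32\log r}. \tag{10.4}$$

First use only $H\ge0$. By (10.1), $r^2/(\log r)^2$ is $G$-integrable over the good points with $r$ large. It follows that $G$ has a finite first moment.

This allows a better bound on $H$. Let $D=\{\eta:|\eta|>\sqrt r\}$. Then $G(D)\le C/\sqrt r$. By (10.3), $\ell_T\le1+o(1)$ off $D$ as $r\to\infty$, so $\Pi(D)\ge1-A^{-1}-o(1)$. Relative entropy decreases on passing to the partition $\{D,D^c\}$. Hence, for large $r$,

$$H\ge\Pi(D)\log\big(1/G(D)\big)-\log2\ge c\log r.$$

Now (10.4) gives $|\delta_T|\ge cr$ on the event (10.2). By (10.1), $r^2$ is integrable over the good points as well. This proves (5.1), a contradiction. $\square$

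### 11. PROOF OF THEOREM 1 AND COROLLARY 1.

If (5.1) holds, then (8.2) shows that $\delta_T^G$ is the unique Bayes estimator and has finite Bayes risk. It is therefore admissible.

Conversely, let $\delta$ be admissible after every rule. Fix a rule $T$ and a number $t>0$. Use a fresh fair coin to choose between stopping at $T$ and stopping at $t$. After this mixed rule the risk of $\delta$ is finite at some $\theta_0$, since otherwise a constant would dominate it.

Take $F_n$ from Lemma 1. Since $L^{F_n}\ge\ell(\theta_0)$, along a subsequence

$$\delta_T^{F_n}\to\delta_T\quad\text{and}\quad\delta_t^{F_n}\to\delta_t\quad\text{almost surely}. \tag{11.1}$$

In particular $\delta^{F_n}(t,z)$ converges for almost every $z$.

We now use the usual argument for limits of Bayes rules (Brown (1971)). Rescale $F_n$ so that $\nu_n=e^{-t|\theta|^2/2}F_n$ is a probability. By convexity,

$$\log\int e^{\theta\cdot z}d\nu_n\le z\cdot\delta^{F_n}(t,z).$$

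These Laplace transforms are thus bounded in $n$ for almost every $z$, and hence, by convexity again, for every $z$. A subsequence of $(\nu_n)$ converges weakly to a probability, which we write as $e^{-t|\theta|^2/2}G_t$. Integrals of continuous functions of exponential growth also converge. So $\delta^{F_n}(s,z)\to\delta^{G_t}(s,z)$ for all $s\ge t$ and all $z$. By (11.1), almost surely,

$$\delta_t=\delta_t^{G_t},\qquad\delta_T=\delta_T^{G_t}\ \text{ on }\{T\ge t\}. \tag{11.2}$$

By uniqueness of Laplace transforms, the first identity determines $G_t$ up to a constant factor, independently of $T$. Taking for $T$ a constant $s>t$ shows that $G_s$ is proportional to $G_t$. Thus $G=G_1$ is a prior. Letting $t\downarrow0$ in (11.2) gives $\delta_T=\delta_T^G$ almost surely for every rule $T$.

Theorem 2 shows that $G$ is proper, so it may be normalized. Theorem 3 shows that it satisfies (5.1), because an estimator whose risk is everywhere infinite is dominated by a constant. This proves Theorem 1.

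For Corollary 1, apply the same argument with $T$ constant. The mixed rules then give finite risk, so there is a prior $G$ with $\delta_t=\delta_t^G$ almost surely for each $t$. If $G$ were improper, Fubini's theorem would give $\delta_T=\delta_T^G$ almost surely for the rule (5.2). This contradicts Theorem 2. $\square$

### 12. PROOF OF THEOREM 4(a).

Since (5.4) fails and $g$ is monotone, $g$ is positive and

$$\sum_j\frac1{c_j}<\infty,\qquad c_j=j^{-2}\,2^{j(k+2)}g(2^{j+4}). \tag{12.1}$$

Put $t_j=32kj4^{-j}$ for $j\ge j_0$. Here $j_0\ge2$ is fixed, and is large enough that $t_{j_0}\le1$ and that the estimates below hold.

Inspect the process at the times $t_j$, which decrease to zero as $j\to\infty$. Attach an independent fair coin to each inspection. Stop at the earliest $t_j$ for which $|W_{t_j}|\ge2^j$ and the coin shows heads. In any case stop at $t_{j_0}$.

*The risk is finite.* If $2^j\ge2|\theta|$, then (8.1) gives $P_\theta(|W_{t_j}|\ge2^j)\le2ke^{-4j}$. Hence $T>0$ almost surely.

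Let $u_j$ be the marginal density of $W_{t_j}$ under $G$. It is a convolution of radially nonincreasing functions, and so is itself radially nonincreasing. We have

$$\delta^G(t_j,t_jw)=w+t_j^{-1}\nabla\log u_j(w). \tag{12.2}$$

Together with (8.3) this gives $|\delta_T^G|\le|W_T|$. For large $j$, the Cauchy–Schwarz inequality bounds $E_\theta[|W_{t_j}|^2;|W_{t_j}|\ge2^j]$ by $C4^je^{-2j}$. These bounds are summable.

*Two lower bounds.* Let $S_j=\{w:2^j\le|w|\le2^{j+3}\}$. For $w\in S_j$,

$$u_j(w)\ge\tfrac12g(2^{j+4})\ge2^{-j(k+2)},\qquad P(T=t_j\mid W_{t_j}=w)\ge2^{-5}. \tag{12.3}$$

The first inequality holds because $P(|B_{t_j}|/t_j\le2^{j+3})\ge1/2$, and the second because $c_j\to\infty$.

For the third, let $i>j$. Given $W_{t_j}=w$, the vector $W_{t_i}-w$ is centered normal with covariance $(t_i^{-1}-t_j^{-1})I$, whatever $\theta$ may be. The conditional probability that $|W_{t_i}|\ge2^i$ for some $i\ge j+4$ is thus at most $\sum_{i\ge j+4}2ke^{-4i}\le1/2$. Off that event it suffices that the coins numbered $j+3,j+2,j+1$ show tails and that coin $j$ shows heads.

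*The Bayes risk difference.* Suppose $\delta^G_T$ is admissible. By Lemma 1 there are finite, compactly supported measures $F$ with $F\{0\}=1$ for which $J=J(F,\delta^G_T)$ is arbitrarily small. The expression

$$J=E_0\big[\,|\nabla L_T^F-L_T^F\delta_T^G|^2/L_T^F\,\big]$$

is convex in $F$ and invariant under orthogonal transformations of $F$. By averaging, we may take $F$ to be spherically symmetric.

Let $u_j^F$ be the marginal density of $W_{t_j}$ under $F$. The function $v_j=(u_j^F/u_j)^{1/2}$ is radial. Let $m_j$ be its minimum on $S_j$ and $\omega_j$ its oscillation there. By (12.2), (12.3) and the Cauchy–Schwarz inequality along a radius,

$$J\ge\sum_j2^{-5}t_j^{-2}\int_{S_j}4|\nabla v_j|^2u_j\,dw\ge c\sum_jc_j\omega_j^2.$$

From (12.1) it follows that

$$\sum_j\omega_j\le C\sqrt J, \tag{12.4}$$

where $C$ does not depend on $F$.

*Passing from one shell to the next.* Both $u_{j+1}$ and $u_{j+1}^F$ are obtained from the corresponding densities with index $j$ by convolution with one normal density $\varphi$. Its variance per coordinate is $t_{j+1}^{-1}-t_j^{-1}\in[t_j^{-1},3t_j^{-1}]$. Thus $\varphi(x)\le e^{-48kj}$ when $|x|\ge3\cdot2^j$.

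Take $|w|=2^{j+2}$. Then $w\in S_{j+1}$, and the ball of radius $3\cdot2^j$ about $w$ lies in $S_j$. Since $u_j$ is a probability density, (12.3) gives

$$u^F_{j+1}(w)\ge m_j^2\big(u_{j+1}(w)-e^{-48kj}\big)\ge(1-2^{-j})\,m_j^2\,u_{j+1}(w).$$

Hence $m_{j+1}+\omega_{j+1}\ge(1-2^{-j})m_j$. Iterating and using (12.4),

$$m_j\ge\tfrac12m_{j_0}-C\sqrt J\qquad\text{for all }j\ge j_0. \tag{12.5}$$

Because $F\{0\}=1$, $m_{j_0}$ has a positive lower bound independent of $F$. On the other hand, $F$ has compact support, so for large $j$ we have $u_j^F(w)\le F(\mathbb R^k)e^{-16kj}$ on $|w|=2^{j+1}$. By (12.3), $m_j\to0$. This contradicts (12.5) when $J$ is small. $\square$

### 13. PROOF OF THEOREM 4(b).

If $g$ vanishes anywhere, $G$ has compact support and Theorem 1 applies. We therefore assume $g>0$, here and in Section 14.

For $0<\varepsilon\le1/2$, let $h^*(r)$ denote the Lipschitz constant of a function $h$ on $[\varepsilon r,r/\varepsilon]$.

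**Lemma 3.** *Let $p(r)$ be $r^{k+3}/(\log r)^2$ or $r^{k-1}$, and suppose $\int_2^\infty dr/(pg)=\infty$. For every large $\rho$ there is a compactly supported Lipschitz function $h:[0,\infty)\to[0,1]$ with $h=1$ on $[0,\rho]$ and*

$$\int p(r)g(r)h^*(r)^2dr\le1/\rho.$$

PROOF. Let $h$ be linear on each interval $[2^j,2^{j+1}]$ and fall by $d_j\ge0$ there. Put $q_j=2^{-j}p(2^j)g(\varepsilon2^j)$. By monotonicity of $g$, the integral is at most $C\sum q_jd_j^2$, and also $\sum1/q_j=\infty$.

Take $d_j$ proportional to $1/q_j$ on a finite block of indices with $2^j\ge\rho$, with $\sum d_j=1$. Then $\sum q_jd_j^2$ is the reciprocal of the sum of $1/q_j$ over the block. This is as small as desired when the block is long. $\square$

Fix a rule $T$ with $E_0|\delta_T^G|^2<\infty$. Abbreviate $L=L_T^G$, $\delta=\delta_T^G$ and $W=W_T$, and let $\Pi$ be the posterior. Take $h$ from Lemma 3 with $p(r)=r^{k+3}/(\log r)^2$; the constant $\varepsilon$ is chosen below. Put $f(\theta)=h(|\theta|)^2$. Then

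$$J(fG,\delta)=E_0\big[L|V|^2/\Pi(f)\big],\qquad V=\iint(\theta-\eta)f(\theta)\,\Pi(d\theta)\Pi(d\eta). \tag{13.1}$$

By Lemma 2 it suffices to show that this tends to zero as $\rho\to\infty$.

We split the parameter space in a way which depends on the data. If $T\le1$ and $|Z_T|\le1$, let

$$I=\{\theta:\ |\theta|\,|Z_T|\le a\log(e+|\theta|)\}.$$

Otherwise let $I$ be empty. Since $x/\log(e+x)$ increases, a nonempty $I$ is a centered ball or the whole space. Let $O$ be its complement. Write $V=V_O+V_I$, where $V_O$ is the part of the integral over $O\times O$.

*The term $V_I$.* This vanishes unless $T\le1$ and $|Z_T|\le1$. For radial $\phi$ with $0\le\phi\le1$ put

$$L[\phi]=\int\phi\,\ell_T\,dG,\qquad N[\phi]=\int\theta\,\phi\,\ell_T\,dG.$$

By (8.3), $|N[\phi]|$ increases with $\phi$. Since $I$ is a centered ball, (8.3) also gives $|N[1_I]|\le L[1_I]\,|\delta|$. Now

$$L^2V_I=\sum\big(N[f1_X]\,L[1_{X'}]-L[f1_X]\,N[1_{X'}]\big),$$

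where $(X,X')$ runs through $(I,I)$, $(I,O)$ and $(O,I)$. Each of the six products has norm at most $L\,L[1_I]\,|\delta|$. Moreover

$$L[1_I]\le\int(e+|\theta|)^adG<\infty,\qquad L[f]\ge e^{-3/2}G\{|\theta|\le1\}.$$

Hence

$$L|V_I|^2/\Pi(f)=L^2|V_I|^2/L[f]\le C|\delta|^2.$$

As $\rho\to\infty$ we have $f\to1$, and $V_I\to0$ because its domain of integration is symmetric. By dominated convergence, $E_0[L|V_I|^2/\Pi(f)]\to0$. This is the only use of the assumption on the risk.

*The term $V_O$.* Here we use the method of Eaton (1992, 2001). Symmetrize the integrand to $\frac12(\theta-\eta)(f(\theta)-f(\eta))$, factor the difference of squares, and apply the Cauchy–Schwarz inequality. This gives

$$E_0\big[L|V_O|^2/\Pi(f)\big]\le\mathbb E[\Gamma;\ \theta,\eta\in O],\qquad\Gamma=|\theta-\eta|^2\big(h(|\theta|)-h(|\eta|)\big)^2. \tag{13.2}$$

Here $\mathbb E$ is integration against $L\,dP_0\,\Pi(d\theta)\Pi(d\eta)$. This measure is symmetric in $\theta$ and $\eta$. Its marginal for $\theta$ and the data is $G(d\theta)\,dP_\theta$.

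Write $r=|\theta|$ and $\tau=\tau(r)=r^{-2}\log r$. Choose

$$M=96k,\qquad b=\min\{a/2,\ a^2/(24k)\},\qquad\varepsilon=\min\{1/4,\ a/(4M)\}.$$

For large $r$, each of the following events has $P_\theta$-probability at most $2kr^{-3}$:

$$
\begin{aligned}
E_1&=\{T<M\tau,\ |Z_T|>2Mr\tau\},\\
E_2&=\{T\ge M\tau,\ |W-\theta|>r/4\},\\
E_3&=\{T<b\tau,\ \theta\in O\}.
\end{aligned}
$$

For $E_1$ and $E_2$, apply (8.1) with $s=M\tau$ and with $x=r$ and $x=r/4$ respectively. On $E_3$, the definition of $O$ gives $|Z_T|>ar\tau$, so that $|B_T|>ar\tau/2$. Apply (8.1) with $s=b\tau$ and $x=ar/(2b)$.

*Pairs of very different sizes.* By symmetry suppose $|\eta|<\varepsilon r$. Then $\Gamma\le4r^2$, and $\Gamma=0$ unless $r>\rho$. The events $E_1$ and $E_2$ contribute $O(1/\rho)$ to (13.2), so we work off them.

If $T<M\tau$, then for large $r$ we have $T\le1$ and $|Z_T|\le2Mr^{-1}\log r\le1$. Also

$$\frac{|\eta|\,|Z_T|}{\log(e+|\eta|)}\le\frac{2M\varepsilon\log r}{\log(e+\varepsilon r)}\le4M\varepsilon\le a.$$

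Thus $\eta\in I$, and the pair does not occur in (13.2).

For the remaining pairs $T\ge M\tau$ and $|W-\theta|\le r/4$, whence $|W-\eta|\ge r/2$. When $2^j\le r<2^{j+1}$ this implies

$$T\ge M\tau(2^{j+1}),\qquad|W-\eta|\ge2^{j-1}.$$

The probability of this last event is unchanged when $\eta$ is replaced by $\theta$. By (8.1) it is at most $2k\,8^{-j-1}$. Multiplying by $4^{j+2}$ and summing over $2^{j+1}>\rho$ gives another contribution $O(1/\rho)$.

*Pairs of comparable sizes.* Suppose $\varepsilon r\le|\eta|\le r/\varepsilon$. This condition is symmetric, so at the cost of a factor two we may assume $|W-\eta|\le|W-\theta|$. Now $\Gamma\le Cr^2$, and $\Gamma=0$ unless $r>\varepsilon\rho$. The event $E_3$ therefore contributes $O(1/\rho)$.

Off $E_3$, the condition $\theta\in O$ implies $T\ge b\tau$. We also have

$$\Gamma\le16\,|W-\theta|^4h^*(r)^2.$$

By (8.1),

$$E_\theta\big[|W-\theta|^4;\ T\ge b\tau\big]\le C\tau^{-2}=Cr^4/(\log r)^2.$$

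The contribution is thus at most $C\int p\,g\,(h^*)^2dr\le C/\rho$.

Both terms tend to zero, and so does (13.1). $\square$

### 14. PROOF OF THEOREM 5.

Suppose (1.1) holds and $T\ge t_0$. Take $h$ from Lemma 3 with $p(r)=r^{k-1}$ and $\varepsilon=1/2$. Formulas (13.1) and (13.2), with $O=\mathbb R^k$, do not require $G$ to be finite. They give $J(fG,\delta_T^G)\le\mathbb E\,\Gamma$.

By symmetry restrict to $|W-\eta|\le|W-\theta|$. Then $|\theta-\eta|\le2D$, where $D=\sup_{t\ge t_0}|B_t|/t$ has Gaussian tails. If $D\le r/4$, then $\Gamma\le16D^4h^*(r)^2$. If $D>r/4$, then $\Gamma\le4D^2$, and $\Gamma=0$ unless $6D>\rho$. Consequently

$$J(fG,\delta_T^G)\le C/\rho+8E\big[D^2\,G\{|\theta|<4D\};\ 6D>\rho\big].$$

The mass of a ball under $G$ grows at most polynomially in its radius, so the right side tends to zero. Lemma 2 gives admissibility.

For the converse take $T=t_0$. The marginal density $u(|w|)$ of $W_{t_0}$ satisfies $u(r)\ge\frac12g(2r)$ for large $r$. If (1.1) fails, then $\int_1^\infty dr/(r^{k-1}u(r))<\infty$. A spherically symmetric generalized Bayes estimator of a normal mean is inadmissible whenever its marginal density satisfies this condition (Brown (1971); see also Maruyama and Strawderman (2021, Theorem 2.1)). $\square$
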